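\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{A cube-root law for the gradients of quantum Boltzmann machines
with hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a classical Boltzmann machine is trained by relative entropy, each
element of the gradient is at most twice the norm of the corresponding
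energy term. We determine what replaces this bound, on average over the
parameter, for finite-dimensional quantum Boltzmann machines with hidden
units. Let the weight of one Hamiltonian term of norm at most one range over
a unit interval, throughout which the eigenvalues of the visible state are
at least $1/\kappa$. The largest possible root-mean-square derivative of the
quantum relative entropy is then $\Theta(\kappa^{1/3}(\ln\kappa)^{-2/3})$.
For the Petz--Tsallis relative entropy of fixed order $q\in(0,2]$, it is
$\Theta(\kappa^{q-2/3}(\ln\kappa)^{-2/3})$ if $q>2/3$, and it is bounded
independently of $\kappa$, dimension, and temperature if $q\leq2/3$.
Consequently, with a known model and arbitrary measurements, estimating the
relative-entropy derivative to error $\varepsilon\leq1$ takes
$\Theta(\kappa^{2/3}(\ln\kappa)^{-4/3}\varepsilon^{-2})$ copies of the
target, on average over the interval and for the worst machine. Finally, we
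construct a chain of $n$ visible qubits, with three-qubit terms of strength
$O(n^{2})$ controlled by one $n$-valued classical hidden unit, whose
relative-entropy objective has exponentially many deep, suboptimal local
minima as a function of a single weight in a unit interval.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A Boltzmann machine models data by the visible marginal of a thermal
distribution \cite{AHS85}. Its quantum counterpart \cite{AAR18,KW17} has a
Hamiltonian $G(\theta)=\sum_{j}\theta_{j}G_{j}$ on a visible system $v$ and a
hidden system $h$. One fits the reduced thermal state $\sigma_{v}(\theta)$ to
a target state $\rho$ by minimizing $D(\rho\|\sigma_{v}(\theta))$. In three
settings, each partial derivative of this objective is a difference of two
expectations of $G_{j}$ in genuine states: fully classical machines
\cite{AHS85}, machines without hidden units \cite{KW17}, and machines with
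classical visible units \cite{DTP25}, \cite[Section~5]{Wil25}. In all three,
\begin{equation}
\left|\frac{\partial}{\partial\theta_{j}}D(\rho\|\sigma_{v}(\theta))\right|
\leq2\|G_{j}\|.\label{eq:classical}
\end{equation}
Without hidden units the objective is also convex and smooth, which leads to
polynomial sample complexity \cite{CB24}.

For general machines, Wiebe and Wossnig proposed a variational method and a
finite-difference method \cite{WW19}. Wilde then found an exact gradient
formula, in which one of the two states is replaced by an operator that need
not be positive \cite{Wil25}. His algorithm rescales its measurement
outcomes by a number $\kappa$ such that $\sigma_{v}(\theta)\geq I/\kappa$,
and it consumes $O(\kappa^{2}\|G_{j}\|^{2}/\varepsilon^{2})$ copies of $\rho$
to reach error $\varepsilon$. He asked whether training can be freed from
$\kappa$, which is at least the visible dimension. He also extended the
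formula to the Petz--Tsallis relative entropies, while favoring the order
$q=1$ for its lower implementation overhead.

A large gradient at a few finely tuned parameter values could be avoided by
perturbing the weights. We therefore ask how large the gradient can be at a
\emph{typical} parameter value. Work on barren plateaus shows that gradients
can be typically very small when there are many hidden units \cite{OKW21}.
Our question concerns the opposite extreme, for which we know of no earlier
sharp bound.

\subsection{Summary of contributions}

Let $G(t)=G_{0}+tV$, where $\|V\|\leq1$, $G_{0}$ is arbitrary, and
$t\in\cI\coloneqq[-\frac12,\frac12]$. Let $D_{q}$ denote the Petz--Tsallis
relative entropy, with $D_{1}\coloneqq D$, and define
\begin{equation}
W_{q}(\kappa)\coloneqq\sup\left(\int_{\cI}dt\,
\left|\partial_{t}D_{q}(\rho\|\sigma_{v}(t))\right|^{2}\right)^{1/2}.
\end{equation}
The supremum is over all finite dimensions, all targets $\rho$, and all such
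Hamiltonians with $\sigma_{v}(t)\geq I/\kappa$ on $\cI$. Our main result
(Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for fixed $q$ and
$\kappa\to\infty$,
\begin{equation}
W_{q}(\kappa)=\begin{cases}
\Theta(1) & :0<q\leq\frac23,\\[2pt]
\Theta\!\left(\kappa^{q-\frac23}(\ln\kappa)^{-\frac23}\right) & :\frac23<q\leq2.
\end{cases}\label{eq:main}
\end{equation}
For $q>2/3$, the lower bound holds on ninety percent of the interval, for one
fixed pure target and a Hamiltonian that is not required to be local. Thus
an averaged, $\kappa$-free version of \eqref{eq:classical} exists precisely
for $q\leq2/3$.

For $q=1$, this settles the parameter-averaged number of target copies needed
to estimate the derivative of a known model to error $\varepsilon\leq1$
(Corollary~\ref{cor:copies}). The factor $\kappa^{2}$ of \cite{Wil25} can be
reduced to $\kappa^{2/3}(\ln\kappa)^{-4/3}$ and no further. This upper bound
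counts copies, not gates.

Rapid oscillation also occurs in simple machines. Theorem~\ref{thm:chain}
gives a restricted quantum--classical machine on $n$ visible qubits, with
three-qubit visible terms of strength $O(n^{2})$, and a product target. As one
weight crosses $\cI$ with the others held fixed, the relative entropy has
$\Omega(1.6^{n})$ suboptimal local minima, separated by barriers of height
$\Omega(n^{2})$. For variational circuits, hard landscapes were previously
obtained from many parameters \cite{YW21} or from long evolution times
\cite{BK21}. By contrast, if the visible units are measured in a fixed basis,
then the mean absolute derivative of the classical relative entropy is only
$O(\ln^{2}\kappa)$ (Proposition~\ref{prop:measured}).

The main tool is a cubic tail bound for the derivative of the resolvent of
$\sigma_{v}(t)$ (Lemma~\ref{lem:tail}). It resembles Wegner's averaging
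estimate \cite{Weg81}, but it needs no monotonicity in $t$. Its proof borrows
from the theory of Hankel operators the idea of measuring smoothness by the
singular values of a commutator with the Hilbert transform \cite{Pel03}. The
logarithm in \eqref{eq:main} comes from the kernels of Hirschman \cite{Hir52},
which also underlie the matrix-power derivative in
\cite[Section~2.3]{Wil25}. Our first example adapts the Feynman--Kitaev clock
\cite{KSV02}, and our second uses an exponentially modulated charge of the
kind studied in \cite{SLRP22}.

\subsection{Paper organization}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and collects elementary
estimates.
\item Section~\ref{sec:upper} proves the upper bounds in \eqref{eq:main}.
\item Section~\ref{sec:lower} proves the matching lower bounds, applies them to
gradient estimation, and compares them with the measured case.
\item Section~\ref{sec:chain} constructs the qubit chain.
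\item Section~\ref{sec:conclusion} lists some open questions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{p}$ for the Schatten
norms, and $X'$ for $\partial_{t}X$. The letter $C$ and the constants in
asymptotic notation depend at most on $q$. For $q\in(0,1)\cup(1,2]$, set
\begin{equation}
D_{q}(\rho\|\sigma)\coloneqq\frac{\Tr[\rho^{q}\sigma^{1-q}]-1}{q-1},\qquad
D_{1}(\rho\|\sigma)\coloneqq\Tr[\rho(\ln\rho-\ln\sigma)].
\end{equation}

A \emph{line} is a family $G(t)=G_{0}+tV$, $t\in\cI$, of Hermitian operators
on a finite-dimensional space $\cH_{v}\otimes\cH_{h}$, with $\|V\|\leq1$. We
put
\begin{equation}
\tau(t)\coloneqq\Tr_{h}[e^{-G(t)}],\qquad Z(t)\coloneqq\Tr[\tau(t)],\qquad
\sigma_{v}(t)\coloneqq\tau(t)/Z(t).
\end{equation}
Note that $|Z'/Z|\leq1$. The line is \emph{$\kappa$-conditioned} if
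$\sigma_{v}(t)\geq I/\kappa$ for all $t\in\cI$. Every line has this property
for some finite $\kappa\geq1$. Finally, define
\begin{equation}
\cG_{q}(t)\coloneqq\sup_{\rho}\left|\partial_{t}D_{q}(\rho\|\sigma_{v}(t))\right|,
\qquad\omega(x)\coloneqq\frac{x^{1/3}}{(\ln ex)^{2/3}}\quad(x\geq1).
\end{equation}
One checks that $\omega(x)\geq4/5$.

\subsection{Formulas for thermal states and resolvents}

In Sections~\ref{sec:prelim} and~\ref{sec:upper}, we shift $G_{0}$ by a
constant so that $Z(0)=1$. Then $\frac12\leq Z\leq2$ on $\cI$. Write $[t^{j}]$
for the $j$th Taylor coefficient at zero. The Dyson expansion and H\"older's
inequality, together with $\|e^{-uG_{0}}\|_{1/u}=1$, give
\begin{equation}
\left\|[t^{j}]e^{-uG(t)}\right\|_{1/u}\leq\frac{u^{j}}{j!},\qquad
\left\|[t^{j}]e^{iyG(t)}\right\|\leq\frac{|y|^{j}}{j!},\label{eq:dyson}
\end{equation}
for $u\in(0,1]$ and $y\in\mathbb{R}$. In particular,
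$A(t)\coloneqq e^{-G(t)/2}$ satisfies $\|A'(t)\|_{2}\leq1$ on $\cI$.

For an operator $X$ on $\cH_{v}\otimes\cH_{h}$, let $\hat{X}$ be the block row
with entries $(I\otimes\bra{x})X$, where $\ket{x}$ runs over an orthonormal
basis of $\cH_{h}$. It takes values in $\cH_{v}$, depends linearly on $X$, and
satisfies
\begin{equation}
\hat{X}\hat{Y}^{\dag}=\Tr_{h}[XY^{\dag}],\qquad\|\hat{X}\|_{2}=\|X\|_{2}.
\label{eq:hat}
\end{equation}
For $s>0$, define the rescaled resolvent
\begin{equation}
P_{s}(t)\coloneqq s\left(\tau(t)+sI\right)^{-1}.
\end{equation}
We have $0\leq P_{s}\leq I$ and $P_{s}\tau P_{s}\leq sI/4$. Hence
\begin{equation}
\left\|s^{-1/2}P_{s}(t)\hat{X}\right\|\leq\tfrac12
\qquad\text{whenever }XX^{\dag}\leq e^{-G(t)}.\label{eq:half}
\end{equation}

\begin{lem}\label{lem:HS}
For every line and every $t\in\cI$,
$\int_{0}^{\infty}ds\,\|P_{s}'(t)\|_{2}^{2}\leq4$.
\end{lem}

\begin{proof}
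Since $\tau=\hat{A}\hat{A}^{\dag}$, we have
$\tau'=J\tau^{1/2}+\tau^{1/2}J^{\dag}$, where
$J\coloneqq\hat{A}'\hat{A}^{\dag}\tau^{-1/2}$ satisfies
$\|J\|_{2}\leq\|A'\|_{2}\leq1$. Work in an eigenbasis of $\tau$, with
eigenvalues $\tau_{a}$, and set $x\coloneqq\max\{\tau_{a},\tau_{b}\}$. Then
\begin{equation}
|(P_{s}')_{ab}|=\frac{s\,|(\tau')_{ab}|}{(\tau_{a}+s)(\tau_{b}+s)}
\leq\frac{\sqrt{x}}{x+s}\left(|J_{ab}|+|J_{ba}|\right).
\end{equation}
Square this, use $\int_{0}^{\infty}ds\,x(x+s)^{-2}=1$, and sum over $a$ and $b$.
\end{proof}

\subsection{Integral operators with factorized kernels}

We regard a bounded measurable matrix function on $\cI$ as a multiplication
operator on $L^{2}(\cI;\cH_{v})$.

\begin{lem}\label{lem:kernel}
Let $T$ be the operator on $L^{2}(\cI;\cH_{v})$ with kernel
$T(t_{1},t_{2})=E(t_{1})BF(t_{2})^{\dag}$. Here $B$ is a bounded operator
between separable Hilbert spaces, $E$ and $F$ are norm continuous, and
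$\sup_{t}\|E(t)\|\cdot\sup_{t}\|F(t)\|\leq c$. Then $T$ is trace class, and
its rank is at most that of $B$. For every bounded $U(t)$ and every
projection-valued $\Pi(t)$,
\begin{equation}
\Tr[UT]=\int_{\cI}dt\,\Tr[U(t)T(t,t)],\qquad
\|\Pi T\Pi\|_{1}\leq c\,\|B\|\int_{\cI}dt\,\Tr[\Pi(t)].
\end{equation}
\end{lem}

\begin{proof}
Let $\mathsf{E}$ send a vector $x$ to the function $t\mapsto E(t)x$, and
define $\mathsf{F}$ likewise. Then $T=\mathsf{E}B\mathsf{F}^{\dag}$, and
\begin{equation}
\|\Pi\mathsf{E}\|_{2}^{2}=\int_{\cI}dt\,\|\Pi(t)E(t)\|_{2}^{2}
\leq\sup_{t}\|E(t)\|^{2}\int_{\cI}dt\,\Tr[\Pi(t)],
\end{equation}
with the same bound for $\mathsf{F}$. The case $\Pi=I$ shows that both factors
are Hilbert--Schmidt. The claims follow from H\"older's inequality and
cyclicity of the trace.
\end{proof}

\section{Upper bounds for quantum Boltzmann machines}\label{sec:upper}

\subsection{A cubic tail bound for the resolvent}

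Let $\mu_{s}(\lambda)$ be the number of eigenvalues of $|P_{s}'(t)|$ that
exceed $\lambda$, counted with multiplicity and integrated over $t\in\cI$.

\begin{lem}[Cubic tail bound]\label{lem:tail}
There is a universal constant $C$ such that, for every line and every
$\lambda\geq4$,
\begin{equation}
\int_{0}^{\infty}ds\,\mu_{s}(\lambda)\leq\frac{C}{\lambda^{3}\ln^{2}\lambda}.
\end{equation}
\end{lem}

\begin{proof}
Fix $s$ and $\lambda$, and abbreviate $P\equiv P_{s}$,
$\mu\equiv\mu_{s}(\lambda)$, and $L\equiv\ln\lambda$. Let $\Pi(t)$ be the
spectral projection of $|P'(t)|$ for $(\lambda,\infty)$, so that
$\mu=\int_{\cI}dt\,\Tr[\Pi(t)]<\infty$.

\emph{Step 1: a bounded operator with $P'$ on its diagonal.} Let $K$ be the
operator on $L^{2}(\cI;\cH_{v})$ with kernel
\begin{equation}
K(t_{1},t_{2})\coloneqq\frac{P(t_{1})-P(t_{2})}{t_{1}-t_{2}},\qquad
K(t,t)\coloneqq P'(t).
\end{equation}
It is the commutator of $P-I/2$ with the principal-value operator whose kernel
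is $1/(t_{1}-t_{2})$. The latter is a compression of $\pi$ times the Hilbert
transform, and so has norm at most $\pi$. Since $\|P-I/2\|\leq1/2$,
\begin{equation}
\|K\|\leq\pi.\label{eq:Knorm}
\end{equation}

\emph{Step 2: splitting the kernel.} For complex $z$, set
$M_{z}\coloneqq e^{-zG(t_{1})}Ve^{-(1-z)G(t_{2})}$. Duhamel's formula reads
$e^{-G(t_{1})}-e^{-G(t_{2})}=-(t_{1}-t_{2})\int_{0}^{1}du\,M_{u}$. With the
resolvent identity, it gives
\begin{equation}
K(t_{1},t_{2})=\frac1s\,P(t_{1})\Tr_{h}\!\left[\int_{0}^{1}du\,M_{u}\right]P(t_{2}),
\end{equation}
including on the diagonal. Taking the adjoint and exchanging $t_{1}$ with
$t_{2}$ turns $M_{u}$ into $M_{1-u}$. Thus $K=T+T^{\dag}$, where $T$ is the
contribution of $u\in[0,\frac12]$.

Let $f$ be bounded and continuous on the strip
$0\leq\operatorname{Re}z\leq\frac12$ and analytic inside. For
$0<u<\frac12$, the Poisson formula for the strip states that
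\begin{align}
f(u) & =\int_{\mathbb{R}}dy\,\nu_{u}^{-}(y)f(iy)
+\int_{\mathbb{R}}dy\,\nu_{u}^{+}(y)f(\tfrac12+iy),\\
\nu_{u}^{\pm}(y) & \coloneqq\frac{\sin2\pi u}{\cosh2\pi y\pm\cos2\pi u}.
\end{align}
The two kernels are positive, and their masses sum to one. Treating $|y|\leq1$
and $|y|>1$ separately gives $\int dy\,\nu_{u}^{-}(y)e^{2|y|}\leq8$. Apply the
formula to $f(z)=e^{Lz}M_{z}$, multiply by $e^{-Lu}$, and integrate over $u$.
The result is
\begin{equation}
\int_{0}^{1/2}du\,M_{u}=\int_{\mathbb{R}}dy\,a(y)M_{iy}
+\int_{\mathbb{R}}dy\,b(y)M_{1/2+iy},
\end{equation}
where the scalar functions $a$ and $b$ depend only on $L$ and satisfy
\begin{equation}
\int dy\,|a(y)|e^{2|y|}\leq\frac8L,\qquad
\int dy\,|b(y)|\leq\frac{e^{L/2}}{L}\leq\frac{\lambda}{2}.\label{eq:ab}
\end{equation}
Write $T=T_{a}+T_{b}$ accordingly.

\emph{Step 3: the term $T_{b}$.} We have $M_{1/2+iy}=X(t_{1})Y(t_{2})^{\dag}$,
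where $Y(t)\coloneqq e^{-(1/2+iy)G(t)}$ and $X(t)\coloneqq Y(t)V$. Both $X$
and $Y$ satisfy the hypothesis of \eqref{eq:half}. By \eqref{eq:hat},
Lemma~\ref{lem:kernel} applies for each $y$ with $B=I$ and $c=1/4$. Hence
\begin{equation}
\|\Pi T_{b}\Pi\|_{1}\leq\lambda\mu/8.\label{eq:Tb}
\end{equation}

\emph{Step 4: the term $T_{a}$.} We have
$\int dy\,a(y)M_{iy}=N(t_{1},t_{2})A(t_{2})$, where
\begin{equation}
N(t_{1},t_{2})\coloneqq\int dy\,a(y)\,e^{-iyG(t_{1})}Ve^{iyG(t_{2})}A(t_{2})
=\sum_{j,k\geq0}t_{1}^{j}t_{2}^{k}N_{jk}.
\end{equation}
By \eqref{eq:dyson} and \eqref{eq:ab},
$\sum_{j,k}\|N_{jk}\|_{2}\leq8e^{1/2}/L$. The block matrix
$B\coloneqq[\hat{N}_{jk}]_{j,k}$ therefore satisfies $\|B\|_{2}\leq14/L$. It
does not depend on $s$. Define the block rows
\begin{equation}
E(t)\coloneqq\left[t^{j}P(t)\right]_{j\geq0},\qquad
F(t)\coloneqq\left[t^{k}s^{-1/2}P(t)\hat{A}(t)\right]_{k\geq0}.
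\end{equation}
Then $T_{a}(t_{1},t_{2})=s^{-1/2}E(t_{1})BF(t_{2})^{\dag}$. Moreover,
$\|E(t)\|^{2}\leq4/3$, and $\|F(t)\|^{2}\leq1/3$ by \eqref{eq:half}.

Let $n(s)$ be the number of singular values of $B$ that exceed
$\lambda\sqrt{s}/8$. Split the singular value decomposition of $B$ at this
level and apply Lemma~\ref{lem:kernel} to both parts. This expresses
$\Pi T_{a}\Pi$ as an operator of rank at most $n(s)$ plus an operator of trace
norm at most $\lambda\mu/8$.

\emph{Step 5: counting.} Together with \eqref{eq:Tb}, this shows that
$\Pi K\Pi$ is within trace norm $\lambda\mu/2$ of an operator of rank at most
$2n(s)$. So its singular values beyond the first $2n(s)$ sum to at most
$\lambda\mu/2$. Each of the first $2n(s)$ is at most $\pi$, by
\eqref{eq:Knorm}. Put $U(t)\coloneqq\Pi(t)\operatorname{sgn}P'(t)$. The trace
formula of Lemma~\ref{lem:kernel} holds for every piece of $K$, and hence for
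$K$. Therefore,
\begin{equation}
\lambda\mu\leq\int_{\cI}dt\,\Tr[U(t)P'(t)]=\Tr[UK]\leq\|\Pi K\Pi\|_{1}
\leq2\pi n(s)+\frac{\lambda\mu}{2}.
\end{equation}
Thus $\mu_{s}(\lambda)\leq4\pi n(s)/\lambda$. The lemma follows because
$\int_{0}^{\infty}ds\,n(s)=64\|B\|_{2}^{2}/\lambda^{2}$.
\end{proof}

\subsection{Mean-square bounds for the gradient}

The next theorem is stronger than the upper bound in \eqref{eq:main}, since
the supremum over targets is taken inside the integral.

\begin{thm}\label{thm:upper}
If $q\in(0,\frac23]$, then every line satisfies
$\int_{\cI}dt\,\cG_{q}(t)^{2}\leq C$. If $q\in(\frac23,2]$, then every
$\kappa$-conditioned line satisfies
\begin{equation}
\int_{\cI}dt\,\cG_{q}(t)^{2}\leq C\,\kappa^{2q-2}\omega(\kappa)^{2}.
\label{eq:upper}
\end{equation}
The constant $C$ depends only on $q$.
\end{thm}

\begin{proof}
Here we treat $q\in[\frac23,1)$. Appendix~\ref{app:orders} reduces the other
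orders to this range. Set $r\coloneqq1-q$, and let the line be
$\kappa$-conditioned.

Define $g_{s}\coloneqq P_{s}(I-P_{s})$. By the spectral theorem and rescaling
of $s$,
\begin{equation}
\int_{0}^{\infty}\frac{ds}{s}\,g_{s}^{2}=\frac{I}{6},\qquad
\int_{0}^{\infty}\frac{ds}{s}\,s^{r}g_{s}^{2}=b_{r}\tau^{r},
\end{equation}
for a constant $b_{r}>0$. Let $\Lambda_{y}$ be the spectral projection of
$\rho$ for $(y,\infty)$, and let $m(y)$ be its rank. Then
$\int_{0}^{1}dy\,m(y)=1$ and $\rho^{q}=q\int_{0}^{1}dy\,y^{q-1}\Lambda_{y}$.
The substitution $s=\xi y$ gives
\begin{align}
\Tr[\rho^{q}\tau^{r}] & =\frac{q}{b_{r}}\int_{0}^{\infty}\frac{d\xi}{\xi}\,
\xi^{r}\int_{0}^{1}dy\,\|g_{\xi y}\Lambda_{y}\|_{2}^{2},\label{eq:rep}\\
\frac16 & =\int_{0}^{\infty}\frac{d\xi}{\xi}\int_{0}^{1}dy\,
\|g_{\xi y}\Lambda_{y}\|_{2}^{2}.\label{eq:sixth}
\end{align}
For a fixed line, $g_{s}$ and $g_{s}'$ are bounded by a constant times
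$\min\{s,1/s\}$, so we may differentiate \eqref{eq:rep} under the integrals.

Let $\|X\|_{(m)}^{2}$ denote the sum of the $m$ largest squared singular values
of $X$. If $R$ is a contraction of rank at most $m$, then
$\|XR\|_{2}\leq\|X\|_{(m)}$. Since $g_{s}'=(I-P_{s})P_{s}'-P_{s}'P_{s}$, it
follows that $\|g_{s}'\Lambda_{y}\|_{2}\leq2\|P_{s}'\|_{(m(y))}$. The
Cauchy--Schwarz inequality and \eqref{eq:sixth} now yield
\begin{align}
\left|\partial_{t}\Tr[\rho^{q}\tau^{r}]\right|^{2}
 & \leq C\int_{0}^{\infty}\frac{d\xi}{\xi}\,\xi^{2r}e_{\xi}(t),\label{eq:square}\\
e_{\xi}(t) & \coloneqq\sup_{\rho}\int_{0}^{1}dy\,\|P_{\xi y}'(t)\|_{(m(y))}^{2}.
\end{align}
We bound $e_{\xi}$ in three ranges.

For $\xi\geq1$, Lemma~\ref{lem:HS} gives $e_{\xi}(t)\leq4/\xi$.

For $1/\kappa\leq\xi\leq1$, put $\lambda_{0}\coloneqq5\omega(1/\xi)\geq4$, and
note that $\ln(e/\xi)\leq C\ln\lambda_{0}$. Every Hermitian $X$ satisfies
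$\|X\|_{(m)}^{2}\leq m\lambda_{0}^{2}+\Tr[(X^{2}-\lambda_{0}^{2}I)_{+}]$. Hence,
by Lemma~\ref{lem:tail},
\begin{align}
\int_{\cI}dt\,e_{\xi}(t) & \leq\lambda_{0}^{2}+\frac{1}{\xi}
\int_{\lambda_{0}}^{\infty}d\lambda\,2\lambda\int_{0}^{\infty}ds\,\mu_{s}(\lambda)\\
 & \leq\lambda_{0}^{2}+\frac{C}{\xi\lambda_{0}\ln^{2}\lambda_{0}}
\leq C\,\omega(1/\xi)^{2}.
\end{align}

For $\xi\leq1/\kappa$ and $y\leq1$, we have
$P_{\xi y}'=\kappa\xi\,RP_{y/\kappa}'R$, where
$R\coloneqq(\tau+yI/\kappa)(\tau+\xi yI)^{-1}$. Since $\tau\geq I/(2\kappa)$,
we have $\|R\|\leq3$, and so $e_{\xi}\leq81(\kappa\xi)^{2}e_{1/\kappa}$.

It remains to normalize. We have
$\Tr[\rho^{q}\sigma_{v}^{r}]=Z^{-r}\Tr[\rho^{q}\tau^{r}]\in[0,1]$, so the
derivative of this quantity has modulus at most
$1+2|\partial_{t}\Tr[\rho^{q}\tau^{r}]|$. Inserting the three bounds into
\eqref{eq:square}, and using $2r<1$ in the first range, we obtain
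\begin{equation}
\int_{\cI}dt\,\cG_{q}(t)^{2}\leq C\left(1+\int_{1}^{\kappa}\frac{dx}{x}\,
\frac{x^{2q-4/3}}{(\ln ex)^{4/3}}+\frac{\kappa^{2q-4/3}}{(\ln e\kappa)^{4/3}}\right).
\end{equation}
For $q>2/3$, the last term dominates up to a constant, which gives
\eqref{eq:upper}. For $q=2/3$, the integral is at most $3$ and the last term
is at most $1$, whatever the value of $\kappa$.
\end{proof}

\begin{rem}
Suppose that there are $J$ weights, with $\|G_{j}\|\leq1$, and that $\theta$ is
uniform in an axis-parallel unit cube. By Fubini's theorem,
$\mathbb{E}\|\nabla_{\theta}D_{q}\|^{2}\leq CJ$ for $q\leq2/3$. For $q>2/3$,
it is at most $CJ\kappa^{2q-2}\omega(\kappa)^{2}$ if $\sigma_{v}\geq I/\kappa$
on the cube.
\end{rem}

\section{Lower bounds for quantum Boltzmann machines}\label{sec:lower}

For $q\leq2/3$, the lower bound in \eqref{eq:main} needs only one nonconstant
objective. A single qubit with $G(t)=t\proj{0}$ and $\rho=\proj{0}$ provides
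it. We now consider the remaining orders.

\subsection{A machine that attains the upper bound}

In the following machine, the visible state contains a path Laplacian. The
trained weight twists the phase along the middle third of the path, and the
target detects the phase accumulated between the two ends.

\begin{thm}\label{thm:lower}
Fix $q\in(\frac23,2]$. For every sufficiently large $\kappa$, there are a
$\kappa$-conditioned line with $\|G(t)\|=O(\ln\kappa)$ and a pure state $\rho$
such that
\begin{equation}
\left|\partial_{t}D_{q}(\rho\|\sigma_{v}(t))\right|
=\Omega\!\left(\kappa^{q-1}\omega(\kappa)\right)
\end{equation}
uniformly on a subset of $\cI$ of measure at least $9/10$.
\end{thm}

\begin{proof}
\emph{The machine.} Let $k$ be a large integer. The visible basis is
$\ket{*},\ket{0},\ldots,\ket{3k}$, and the hidden basis is
$\ket{*},\ket{1},\ldots,\ket{3k}$. Set $z_{j}\coloneqq1+it$ if $k<j\leq2k$, and
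$z_{j}\coloneqq1$ otherwise. Define $\ket{o}\coloneqq\ket{*}_{v}\ket{*}_{h}$ and
\begin{align}
\ket{\chi} & \coloneqq\frac{1}{\sqrt{6k}}\sum_{j=1}^{3k}
\left(z_{j}\ket{j}-\bar{z}_{j}\ket{j-1}\right)_{v}\otimes\ket{j}_{h},\\
G(t) & \coloneqq-\beta\proj{o}-\ket{o}\!\bra{\chi}-\ket{\chi}\!\bra{o},
\end{align}
where $\beta>2$ solves $e^{\beta}/\beta^{2}=10^{5}k^{4}$. Then
$\beta=\Theta(\ln k)$, and $G(t)$ is a line with $\|V\|=1/\sqrt{3}$.

\emph{The visible state.} Put $\ell^{2}\coloneqq\langle\chi|\chi\rangle=1+t^{2}/3$.
On the span of $\ket{o}$ and $\ket{\chi}$, the operator $-G$ is the matrix
$\left(\begin{smallmatrix}\beta&\ell\\ \ell&0\end{smallmatrix}\right)$. Its
eigenvalues are $\lambda_{+}=\beta+O(1/\beta)$ and
$\lambda_{-}=-\ell^{2}/\lambda_{+}$. On the orthogonal complement, $G$ vanishes.
Therefore $Z=(1+o(1))e^{\beta}$ and
\begin{equation}
e^{-G}=I+a\proj{o}+b\left(\ket{o}\!\bra{\chi}+\ket{\chi}\!\bra{o}\right)+c\proj{\chi},
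\end{equation}
where $a\geq0$ and
\begin{equation}
c=\frac{1}{\ell^{2}}\left(\frac{\lambda_{+}e^{\lambda_{-}}-\lambda_{-}e^{\lambda_{+}}}
{\lambda_{+}-\lambda_{-}}-1\right)=(1+o(1))\frac{e^{\beta}}{\beta^{2}}.
\end{equation}
This estimate is uniform for $\ell^{2}\in[1,3]$. As a power series in
$\ell^{2}$, the function $c$ has nonnegative coefficients. It is thus
increasing and convex, so that $0\leq dc/d\ell^{2}\leq c(\ell^{2}+1)$. It
follows that $|c'/c|=O(1)$ on $\cI$.

The cross terms vanish under $\Tr_{h}$, and
$\Tr_{h}[\proj{\chi}]=U\Delta U^{\dag}/(6k)$, where
\begin{align}
\Delta & \coloneqq\sum_{j=1}^{3k}|z_{j}|^{2}\left(\ket{j}-\ket{j-1}\right)
\left(\bra{j}-\bra{j-1}\right),\\
U\ket{j} & \coloneqq e^{i\varphi\min\{k,\max\{0,j-k\}\}}\ket{j},\qquad
\varphi\coloneqq2\arctan t.
\end{align}
So $\sigma_{v}$ is block diagonal. On the span of $\ket{0},\ldots,\ket{3k}$, it
equals $USU^{\dag}$, where
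\begin{equation}
S\coloneqq\delta\,(I+w\Delta),\qquad\delta\coloneqq\frac{3k+1}{Z},\qquad
w\coloneqq\frac{c}{6k(3k+1)}=(1+o(1))\frac{10^{5}k^{2}}{18}.
\end{equation}
On $\ket{*}$, its eigenvalue is at least $\delta$. Hence the least eigenvalue
of $\sigma_{v}$ is $\delta=\Theta(k^{-3}\ln^{-2}k)$. Given $\kappa$, choose the
largest $k$ for which the line is $\kappa$-conditioned. Then
\begin{equation}
k=\Theta(\omega(\kappa)),\qquad\delta=\Theta(1/\kappa).
\end{equation}

\emph{The target.} Define unit vectors with nonnegative entries by
\begin{equation}
\ket{\mathrm{L}}\propto\sum_{j=0}^{k}(k-j)\ket{j},\qquad
\ket{\mathrm{R}}\propto\sum_{j=2k}^{3k}(j-2k)\ket{j},
\end{equation}
and let $\rho_{\vartheta}$ be the pure state with vector
$(\ket{\mathrm{L}}+e^{i\vartheta}\ket{\mathrm{R}})/\sqrt{2}$. Let
$f(x)\coloneqq(x^{1-q}-1)/(q-1)$, interpreted as $-\ln x$ when $q=1$. For a
pure target, $D_{q}(\rho\|\sigma)=\Tr[\rho f(\sigma)]$. The matrix $S$ is real,
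$U\ket{\mathrm{L}}=\ket{\mathrm{L}}$, and
$U\ket{\mathrm{R}}=e^{ik\varphi}\ket{\mathrm{R}}$. Consequently,
\begin{equation}
D_{q}(\rho_{\vartheta}\|\sigma_{v}(t))=\gamma_{0}(t)+\gamma_{1}(t)\cos(k\varphi-\vartheta),
\label{eq:cosine}
\end{equation}
where $\gamma_{1}\coloneqq\bra{\mathrm{L}}f(S)\ket{\mathrm{R}}$ and $\gamma_{0}$
is the mean of $\bra{\mathrm{L}}f(S)\ket{\mathrm{L}}$ and
$\bra{\mathrm{R}}f(S)\ket{\mathrm{R}}$. We claim that, uniformly on $\cI$,
\begin{equation}
\gamma_{1}=\Omega(\kappa^{q-1}),\qquad|\gamma_{0}'|+|\gamma_{1}'|=O(\kappa^{q-1}).
\label{eq:gammas}
\end{equation}

\emph{The amplitude is large.} For $q<2$, there is a constant $c_{q}>0$ such
that
\begin{equation}
f(x)=c_{q}\int_{0}^{\infty}ds\,s^{1-q}\left(\frac{1}{x+s}-\frac{1}{1+s}\right).
\label{eq:f}
\end{equation}
For $q=2$, we have $f(x)=1/x-1$. For every $s\geq0$, the matrix $S+sI$ is
positive definite with nonpositive off-diagonal entries, so its inverse has
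nonnegative entries. Thus $\bra{\mathrm{L}}(S+sI)^{-1}\ket{\mathrm{R}}\geq0$.

The kernel of $\Delta$ is spanned by the uniform unit vector, whose overlaps
with $\ket{\mathrm{L}}$ and $\ket{\mathrm{R}}$ tend to $1/2$. By comparison with
the unweighted path, the other eigenvalues of $\Delta$ are at least
$4\sin^{2}\frac{\pi}{6k+2}\geq\frac{1}{4k^{2}}$. For large $k$ and
$0\leq s\leq\delta$, we therefore have
\begin{equation}
\bra{\mathrm{L}}(S+sI)^{-1}\ket{\mathrm{R}}\geq\frac{1/5}{2\delta}-\frac{1}{1000\,\delta}
\geq\frac{1}{20\,\delta}.
\end{equation}
As $\langle\mathrm{L}|\mathrm{R}\rangle=0$, this gives
$\gamma_{1}=\Omega(\delta^{1-q})$.

\emph{The coefficients vary slowly.} We have $|\delta'/\delta|\leq1$,
$|w'/w|=O(1)$, and $\pm\Delta'\leq\Delta$, so that $\pm S'\leq CS$. By
\eqref{eq:f}, or directly when $q=2$, the Fr\'echet derivative of $-f$ at $S$
is a positive map. It sends $S$ to $S^{1-q}$. Hence
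\begin{equation}
\pm\partial_{t}f(S)\leq CS^{1-q}.\label{eq:order}
\end{equation}
The expectations of $S^{1-q}$ in $\ket{\mathrm{L}}$ and $\ket{\mathrm{R}}$ are
$O(\delta^{1-q})$. For $q\geq1$, this holds because $S\geq\delta I$. For $q<1$,
it follows from Jensen's inequality, because the expectations of $\Delta$ in
these vectors are at most $3/k^{2}$. If $\pm X\leq Y$, then
$|\bra{u}X\ket{u'}|^{2}\leq\bra{u}Y\ket{u}\bra{u'}Y\ket{u'}$ for all vectors
$u$ and $u'$. So \eqref{eq:order} completes the proof of \eqref{eq:gammas}.

Now take $\rho=\rho_{0}$ and differentiate \eqref{eq:cosine}:
\begin{equation}
\partial_{t}D_{q}(\rho\|\sigma_{v}(t))=-k\varphi'\gamma_{1}\sin(k\varphi)+O(\kappa^{q-1}).
\end{equation}
On $\cI$, we have $\frac85\leq\varphi'\leq2$. The measure of the set on which
$|\sin k\varphi|\geq\frac{1}{10}$ tends to
$1-\frac{2}{\pi}\arcsin\frac{1}{10}>\frac{9}{10}$, which proves the theorem.
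\end{proof}

\subsection{Application to estimating the gradient}

Suppose that the line and the value $t$ are known, while $\rho$ is unknown.
The task is to estimate $\partial_{t}D(\rho\|\sigma_{v}(t))$ to additive error
$\varepsilon$, with probability at least $2/3$ for every $\rho$, by an
arbitrary measurement on copies of $\rho$.

\begin{cor}\label{cor:copies}
Let $\varepsilon\in(0,1]$, and let $\kappa$ be sufficiently large. For every
$\kappa$-conditioned line, the task can be performed with $N(t)$ copies, where
\begin{equation}
\int_{\cI}dt\,N(t)=O\!\left(\frac{\kappa^{2/3}}{\varepsilon^{2}(\ln\kappa)^{4/3}}\right).
\end{equation}
There is a $\kappa$-conditioned line for which
$\Omega(\kappa^{2/3}(\ln\kappa)^{-4/3}\varepsilon^{-2})$ copies are necessary
at every $t\in\cI$.
\end{cor}

\begin{proof}
The derivative is the expectation in $\rho$ of the observable
$-\partial_{t}\ln\sigma_{v}(t)$, whose norm is $\cG_{1}(t)$. By Chebyshev's
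inequality, it suffices to measure this observable on
$\lceil3\cG_{1}(t)^{2}/\varepsilon^{2}\rceil$ copies. Theorem~\ref{thm:upper}
bounds the average.

For the converse, take the line of Theorem~\ref{thm:lower} and fix $t$. Choose
$\eta\in(0,\pi/2)$ with
$\sin\eta=2\varepsilon/(k\varphi'\gamma_{1})=O(\varepsilon/k)$. Consider the
two targets $\rho_{\vartheta}$ with $\vartheta=k\varphi(t)\pm\eta$. By
\eqref{eq:cosine}, their derivatives at $t$ differ by
$2k\varphi'\gamma_{1}\sin\eta=4\varepsilon$, so an estimator distinguishes them
with probability $2/3$. Their overlap is $\cos\eta$. The trace distance between
$N$ copies of each is thus $\sqrt{1-\cos^{2N}\eta}\leq\sqrt{N}\sin\eta$, and it
must be at least $1/3$. Hence $N=\Omega(k^{2}/\varepsilon^{2})$.
\end{proof}

\subsection{Comparison: measured visible units}

For $q=1$, Theorem~\ref{thm:lower} gives an objective of total variation
$\Omega(\omega(\kappa))$. This requires the visible states at different
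parameter values not to commute. Indeed, if they share an eigenbasis, then
$D(\rho\|\sigma_{v}(t))$ differs by a constant from a classical relative
entropy, and the following bound applies.

\begin{prop}\label{prop:measured}
For a $\kappa$-conditioned line with $\kappa\geq2$ and a fixed orthonormal
basis of $\cH_{v}$, let $p_{t}(x)\coloneqq\bra{x}\sigma_{v}(t)\ket{x}$. Every
probability distribution $p^{*}$ satisfies
$\int_{\cI}dt\,|\partial_{t}D(p^{*}\|p_{t})|=O(\ln^{2}\kappa)$.
\end{prop}

\begin{proof}
Normalize so that $Z(0)=1$. Since $|Z'/Z|\leq1$, it suffices to bound
$\int_{\cI}dt\,|u'/u|$ for $u(t)\coloneqq\bra{x}\tau(t)\ket{x}$. This function
is entire, and \eqref{eq:dyson} gives $|u|\leq e$ on the unit disk. On $\cI$,
its values lie in $[\frac{1}{2\kappa},2]$. By Jensen's formula, each such value
$c\neq u(0)$ is attained at most $\log_{2}(5/|u(0)-c|)$ times on $\cI$. A change
of variables then gives
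\begin{equation}
\int_{\cI}dt\left|\frac{u'}{u}\right|\leq\int_{1/(2\kappa)}^{2}\frac{dc}{c}
\left(\log_{2}\frac5c+\log_{2}\frac{1}{|u(0)/c-1|}\right).
\end{equation}
The first term contributes $O(\ln^{2}\kappa)$, and the positive part of the
second contributes $O(1)$.
\end{proof}

\section{Local minima of restricted quantum--classical Boltzmann machines}
\label{sec:chain}

We now produce exponentially fast oscillation with few-qubit terms. The machine
belongs to the restricted quantum--classical model of \cite{WW19} and
\cite[Section~4.3]{Wil25}.

Let $n$ be large. Define $k_{1}\coloneqq1$, $k_{2}\coloneqq0$, and
$k_{j}\coloneqq k_{j-1}+k_{j-2}$. Let $m$ be the first index with
$k_{m}\geq n^{2}$, so that $k_{m}\leq2n^{2}$ and $2<m<n$. Set
$a_{j}\coloneqq1$ for $j\in\{1,m,n\}$, and $a_{j}\coloneqq1/n$ otherwise. Let
$R_{2}$ project qubit $2$ onto the span of $a_{2}\ket{0}-\ket{1}$. For
$3\leq j\leq n$, let $R_{j}$ project qubits $j-2,j-1,j$ onto the span of
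\begin{equation}
a_{j}\ket{110}-a_{j-2}a_{j-1}\ket{001}.
\end{equation}
With $X_{1}$ and $Y_{1}$ the Pauli operators on the first qubit, define the line
\begin{equation}
G(t)\coloneqq\left(\frac{n^{2}}{2}(I+X_{1})+tY_{1}\right)\otimes\proj{1}_{h}
+\sum_{j=2}^{n}n^{2}(I-R_{j})\otimes\proj{j}_{h}.\label{eq:chain}
\end{equation}
Conditioned on the hidden value, the thermal state is maximally mixed on all
but at most three qubits. The target $\rho$ is the product of $\proj{+}$ on
qubit $1$, $\proj{-}$ on qubit $m$, $I/2-X/4$ on qubit $n$, and $\proj{0}$ on
every other qubit.

\begin{thm}\label{thm:chain}
For the machine in \eqref{eq:chain} and this target, put
$\varphi\coloneqq\arctan(2t/n^{2})$. Uniformly for $t\in\cI$,
\begin{equation}
D(\rho\|\sigma_{v}(t))=\frac{n^{2}}{4}\sin^{2}\!\left(\frac{k_{m}\varphi}{2}\right)
\left(2-\cos(k_{n}\varphi)\right)+O(n\ln n).\label{eq:landscape}
\end{equation}
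In particular, this function of $t$ has $\Omega(1.6^{n})$ local minima that lie
$\Omega(n^{2})$ above its minimum on $\cI$ and are separated by barriers of
height $\Omega(n^{2})$.
\end{thm}

\begin{proof}
Let $R_{1}$ project qubit $1$ onto the span of $\ket{0}-e^{i\varphi}\ket{1}$.
This is the lower eigenspace of $\frac{n^{2}}{2}(I+X_{1})+tY_{1}$, whose
eigenvalues are $O(n^{-2})$ and $n^{2}+O(n^{-2})$. Summing the exponentials of
the $n$ blocks of $-G(t)$ gives
\begin{equation}
\tau=\delta I+H,\qquad\delta=(1+o(1))\,ne^{-n^{2}},\qquad
\frac12\sum_{j=1}^{n}R_{j}\leq H\leq2\sum_{j=1}^{n}R_{j}.\label{eq:tau-chain}
\end{equation}
By the recursion for $k_{j}$, every $R_{j}$ annihilates the product vector
\begin{equation}
\ket{\Psi}\coloneqq\bigotimes_{j=1}^{n}\left(\ket{0}+a_{j}e^{ik_{j}\varphi}\ket{1}\right)
=\sum_{x\in\{0,1\}^{n}}\Psi_{x}\ket{x}.
\end{equation}
Its coefficients satisfy $n^{-n}\leq|\Psi_{x}|\leq1$.

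We next bound $H$ from below on the complement of $\ket{\Psi}$. Join two
strings by an edge if they differ by a flip of bit $1$, a flip of bit $2$, or
an exchange $110\leftrightarrow001$ on three consecutive bits. This graph is
connected. To see this, consider the first $1$ of a nonzero string. If it is
in position $1$ or $2$, flip it. Otherwise it ends a block $001$, which we
replace by $110$. Either move decreases $\sum_{j}2^{j}x_{j}$, so repeating it
leads to the zero string.

Write an arbitrary vector as $\ket{\phi}=\sum_{x}f_{x}\Psi_{x}\ket{x}$. The
operator $\sum_{j}R_{j}$ is a sum of rank-one projections, one for each edge
$\{x,y\}$. Each projects onto the direction in the span of $\ket{x}$ and
$\ket{y}$ that is orthogonal to $\ket{\Psi}$. Therefore,
\begin{equation}
\sum_{j}\bra{\phi}R_{j}\ket{\phi}
=\sum_{\{x,y\}}\frac{|f_{x}-f_{y}|^{2}}{|\Psi_{x}|^{-2}+|\Psi_{y}|^{-2}}
\geq\frac{n^{-2n}}{2}\sum_{\{x,y\}}|f_{x}-f_{y}|^{2}.
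\end{equation}
Every string is joined to the zero string by a simple path with fewer than
$2^{n}$ edges. By the Cauchy--Schwarz inequality,
\begin{equation}
\left\|\ket{\phi}-f_{0}\ket{\Psi}\right\|^{2}\leq\sum_{x}|f_{x}-f_{0}|^{2}
\leq4^{n}\sum_{\{x,y\}}|f_{x}-f_{y}|^{2}.
\end{equation}
So $\ket{\Psi}$ spans the kernel of $H$, and all other eigenvalues of $H$ lie
in $[\frac14(2n)^{-2n},2n]$. Also, $|\ln Z|=O(n)$ by \eqref{eq:tau-chain}. With
$\Pi_{\Psi}$ the projection onto the span of $\ket{\Psi}$, we conclude that
\begin{equation}
\left\|\ln\sigma_{v}(t)+n^{2}\Pi_{\Psi}\right\|=O(n\ln n).
\end{equation}
The entropy of $\rho$ is at most $\ln2$, and
\begin{equation}
\Tr[\rho\Pi_{\Psi}]=\frac{\cos^{2}(\varphi/2)}{(1+n^{-2})^{n-3}}\,
\sin^{2}\!\left(\frac{k_{m}\varphi}{2}\right)\frac{2-\cos(k_{n}\varphi)}{4}.
\end{equation}
The first factor is $1-O(1/n)$, which proves \eqref{eq:landscape}.

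At $t=0$, the objective is $O(n\ln n)$. For $t\in[\frac14,\frac12]$, we have
$\frac14-o(1)\leq k_{m}\varphi/2\leq1$. There
$\sin^{2}(k_{m}\varphi/2)\geq\frac{1}{20}$, and the objective is
$\Omega(n^{2})$. On the same interval, $k_{n}\varphi$ runs through
$\Theta(k_{n}/n^{2})=\Omega(1.6^{n})$ periods. Between consecutive points with
$\cos(k_{n}\varphi)=-1$, the factor $\sin^{2}(k_{m}\varphi/2)$ changes by
$o(1)$, while $2-\cos(k_{n}\varphi)$ falls from $3$ to $1$ and returns to $3$.
Each such subinterval thus contains a local minimum that lies $\Omega(n^{2})$
below both endpoints.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to constants and for every order $q\in(0,2]$, the
largest root-mean-square derivative of a quantum Boltzmann machine's objective
over a unit interval of one weight. For the quantum relative entropy, a power
of $\kappa$ remains after averaging, both in the gradient and in the number of
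target copies needed to estimate it. This does not exclude training methods
that avoid estimating that gradient. For $q\leq2/3$, the averaged bound is free
of $\kappa$, which gives a reason to consider these objectives despite their
overhead.

Several questions remain. Our bounds for $q\leq2/3$ neither supply an efficient
circuit for the gradient nor prevent the gradient from vanishing. The minima
in Theorem~\ref{thm:chain} are minima along one weight, and we have not shown
that they survive when all weights are trained. Finally, we do not know whether
similar oscillations occur with two-body interactions of bounded strength and
degree.

\begin{thebibliography}{SLRP22}
\footnotesize
\bibitem[AAR+18]{AAR18} M.~H. Amin, E.~Andriyash, J.~Rolfe, B.~Kulchytskyy, and
R.~Melko. Quantum Boltzmann machine. \emph{Physical Review X}, 8:021050, 2018.
\bibitem[AHS85]{AHS85} D.~H. Ackley, G.~E. Hinton, and T.~J. Sejnowski. A
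learning algorithm for Boltzmann machines. \emph{Cognitive Science},
9:147--169, 1985.
\bibitem[BK21]{BK21} L.~Bittel and M.~Kliesch. Training variational quantum
algorithms is NP-hard. \emph{Physical Review Letters}, 127:120502, 2021.
\bibitem[CB24]{CB24} L.~Coopmans and M.~Benedetti. On the sample complexity of
quantum Boltzmann machine learning. \emph{Communications Physics}, 7:274, 2024.
arXiv:2306.14969.
\bibitem[DTP+25]{DTP25} M.~Demidik, C.~T\"uys\"uz, N.~Piatkowski, M.~Grossi, and
K.~Jansen. Expressive equivalence of classical and quantum restricted Boltzmann
machines, 2025. arXiv:2502.17562.
\bibitem[Hir52]{Hir52} I.~I. Hirschman. A convexity theorem for certain groups
of transformations. \emph{Journal d'Analyse Math\'ematique}, 2:209--218, 1952.
\bibitem[KSV02]{KSV02} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and
Quantum Computation}. American Mathematical Society, 2002.
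\bibitem[KW17]{KW17} M.~Kieferov\'a and N.~Wiebe. Tomography and generative
training with quantum Boltzmann machines. \emph{Physical Review A}, 96:062327,
2017.
\bibitem[OKW21]{OKW21} C.~Ortiz Marrero, M.~Kieferov\'a, and N.~Wiebe.
Entanglement-induced barren plateaus. \emph{PRX Quantum}, 2:040316, 2021.
arXiv:2010.15968.
\bibitem[Pel03]{Pel03} V.~V. Peller. \emph{Hankel Operators and Their
Applications}. Springer, 2003.
\bibitem[Ric15]{Ric15} \'E.~Ricard. H\"older estimates for the noncommutative
Mazur maps. \emph{Archiv der Mathematik}, 104:37--45, 2015.
\bibitem[SLRP22]{SLRP22} P.~Sala, J.~Lehmann, T.~Rakovszky, and F.~Pollmann.
Dynamics in systems with modulated symmetries. \emph{Physical Review Letters},
129:170601, 2022.
\bibitem[Weg81]{Weg81} F.~Wegner. Bounds on the density of states in disordered
systems. \emph{Zeitschrift f\"ur Physik B}, 44:9--15, 1981.
\bibitem[Wil25]{Wil25} M.~M. Wilde. Fundamentals of quantum Boltzmann machine
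learning with visible and hidden units, 2025. arXiv:2512.19819.
\bibitem[WW19]{WW19} N.~Wiebe and L.~Wossnig. Generative training of quantum
Boltzmann machines with hidden units, 2019. arXiv:1905.09902.
\bibitem[YW21]{YW21} X.~You and X.~Wu. Exponentially many local minima in
quantum neural networks, 2021. arXiv:2110.02479.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper} for the remaining orders}
\label{app:orders}

Let $q\in(0,1)$ and $r=1-q$. For Hermitian $Y$, H\"older duality gives
$\sup_{\rho}|\Tr[\rho^{q}Y]|=\max\{\|Y_{+}\|_{1/r},\|Y_{-}\|_{1/r}\}$. Hence
\begin{equation}
r\,\cG_{q}(t)\leq\left\|\partial_{t}\sigma_{v}(t)^{r}\right\|_{1/r}\leq2r\,\cG_{q}(t).
\label{eq:dual}
\end{equation}

\subsection{Orders below two thirds}

We use the infinitesimal form of the Lipschitz bound for Mazur maps
\cite{Ric15}, and we include its proof. Let $q<2/3$,
$X\coloneqq\sigma_{v}^{1/3}$, and $\alpha\coloneqq3r\in(1,3)$. For $x,y>0$,
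\begin{align}
\frac{x^{\alpha}-y^{\alpha}}{x-y} & =\left(x^{\alpha-1}+y^{\alpha-1}\right)
\left(1+\zeta(\ln x-\ln y)\right),\\
\zeta(u) & \coloneqq\frac12\left(\coth\frac{u}{2}\,\tanh\frac{(\alpha-1)u}{2}-1\right),
\end{align}
with the limiting values at $x=y$ and $u=0$. The function $\zeta$ is a Schwartz
function, so $\zeta(u)=\int dp\,\check{\zeta}(p)e^{ipu}$ with $\check{\zeta}$
integrable. The divided-difference formula for matrix derivatives gives
\begin{equation}
\partial_{t}X^{\alpha}=X^{\alpha-1}Y+YX^{\alpha-1},\qquad
Y\coloneqq X'+\int dp\,\check{\zeta}(p)\,X^{ip}X'X^{-ip}.
\end{equation}
Since $\|X^{\alpha-1}\|_{3/(\alpha-1)}=1$, H\"older's inequality yields
$\|\partial_{t}X^{\alpha}\|_{3/\alpha}\leq C\|X'\|_{3}$. By \eqref{eq:dual},
$\cG_{q}(t)\leq C\,\cG_{2/3}(t)$, and the case $q=2/3$ applies.

\subsection{Orders from one to two}

Let $q\in[1,2]$, $X\coloneqq\sigma_{v}^{1/4}\geq\kappa^{-1/4}I$, and
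$\alpha\coloneqq4(q-1)$. The Laplace representation of $x^{-\alpha}$, or of
$-\ln x$ when $\alpha=0$, gives
\begin{equation}
\partial_{t}D_{q}(\rho\|\sigma_{v}(t))=\frac{4}{\Gamma(\alpha+1)}
\int_{0}^{\infty}du\,u^{\alpha-1}\Tr\!\left[\rho^{q}\,\partial_{t}e^{-uX}\right].
\end{equation}
We have $\Tr[\rho^{q}]\leq1$, and Duhamel's formula gives
$\|\partial_{t}e^{-uX}\|\leq u\,e^{-u\kappa^{-1/4}}\|X'\|$. Using
$\|X'\|\leq\|X'\|_{4}$ and \eqref{eq:dual}, we obtain
\begin{equation}
\cG_{q}(t)\leq4\kappa^{q-3/4}\|X'\|\leq2\kappa^{q-3/4}\,\cG_{3/4}(t).
\end{equation}
The case $q=3/4$ of \eqref{eq:upper} now implies \eqref{eq:upper} for every
$q\in[1,2]$.\qed

\end{document}
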